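# Minimax Rates for Split Selection and Decision Tree Learning by Information Gain

Claude

*Autonomous unpublished manuscript*

## Abstract

Decision trees are commonly grown by splitting each node on the feature with the largest estimated information gain. For two features with $a$ values and a label with $k$ values, Zhu, Jiao, Han and Weissman showed that $n\gg ak/\log(ak)$ samples suffice to choose a good split, while the maximum likelihood estimator (MLE) needs $n\gg ak$.

We determine the minimax regret of split selection over all rules, up to universal constants. The result holds for every number of features, nodes, feature values and classes, every sample size, and every failure probability up to $1/10$. We determine the regret of the MLE in the same generality. We then find the minimax rate for learning an entire tree of depth $d$, provided the number $m$ of features exceeds a fixed polynomial in $a$ and $d$. At every depth, optimal scoring reduces the bias term by the factor $\log(e+ak/\log m)$, and no method does better.

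## 1 Introduction

A classification tree routes an instance from the root to a leaf by testing one feature at each internal node. In ID3 [1] and its descendants, the test is chosen to maximize information gain, the mutual information between the feature and the label. The gain has to be estimated from the samples that reach the node. The usual estimate is the MLE, which is biased when the contingency table is large relative to the sample.

Nowozin [2] proposed using better entropy estimators for this purpose. Zhu, Jiao, Han and Weissman [3, Theorem 1] gave a theoretical justification for one node and two features. They call a split mistaken if its gain is more than a fixed $\delta$ below the best. As $a,k\to\infty$, a minimax rate-optimal estimator makes the probability of a mistake vanish when $n\gg ak/\log(ak)$, whereas the MLE requires $n\gg ak$.

That theorem leaves three questions open. First, its converse applies only to the MLE, and a rule might compare gains without being able to estimate them. Second, it gives no dependence on the accuracy, the confidence or the number of features. Third, it concerns one split, whereas a tree makes many dependent choices from the same sample. This paper addresses all three.

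### 1.1 Main contributions

There are three contributions.

1. We find the minimax regret of splitting $s$ nodes with $m$ arbitrarily dependent features (Theorem 1). The lower bound applies to every rule. The upper bound is attained by an explicit modification of the usual score.

2. We find the regret of the MLE (Theorem 2), and hence exactly when it is rate-optimal.

3. We find the minimax rate for learning the most informative tree of depth $d$ (Theorem 3). The lower bound allows the learner to place any feature at any node.

These results concern worst-case information gain, and we do not optimize constants. We make no claim about the gain ratio or about test accuracy on particular datasets.

## 2 Preliminaries

Notation: logarithms are natural and $[s]=\{1,\dots,s\}$. We write $x\lesssim y$ if $x$ is at most a universal constant times $y$, and $x\asymp y$ if $x\lesssim y\lesssim x$. The letters $c,K$ denote positive universal constants, and $\mathrm{kl}$ is the binary relative entropy.

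### 2.1 Decision tree learning

Let $C$ be a label with $k$ possible values, and let $A_1,\dots,A_m$ be features with $a$ possible values each, where $a,k,m\ge2$. Let $U\in[s]$ be the node that an instance has reached. We observe $n$ independent samples from an arbitrary law $P$ of $(U,C,A_1,\dots,A_m)$.

One round of splitting chooses a feature for each node, that is, a map $f:[s]\to[m]$. Its gain and regret are
$$G(f)=I(C;A_{f(U)}\mid U),\qquad \mathrm{Reg}(f)=\max_{f'}G(f')-G(f).$$
For a possibly randomized rule $\hat f$, define
$$R_\beta(\hat f)=\inf\Big\{\delta\ge0:\ \sup_P\mathbb P\big(\mathrm{Reg}(\hat f)>\delta\big)\le\beta\Big\},\qquad R^*_\beta=\inf_{\hat f}R_\beta(\hat f).$$
The setting of [3] is $s=1$, $m=2$.

A tree of depth $d$ is a complete $a$-ary tree with a feature at each internal node. We use $T$ both for the tree and for the leaf reached by a random instance. Its regret is $\max_{T'}I(C;T')-I(C;T)$, where $T'$ ranges over trees of depth $d$. Let $R^*_{\rm tree}$ be the corresponding minimax regret, defined as above with $\beta=1/100$.

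### 2.2 Estimation of functionals of discrete distributions

On an alphabet of size $S$, the MLE of entropy is consistent only if $n\gg S$ [4], while the optimal threshold is $S/\log S$ [5]. For accuracy $\delta$ and constant confidence, the optimal sample size is of order $S/(\delta\log S)+\log^2S/\delta^2$ [6, 7].

The closest high-probability result is due to Hao and Orlitsky [8]. For failure probability $\beta$ and any fixed $\gamma\in(0,1)$, they give an upper bound of order
$$\frac{S}{\delta\log S}+\Big(\frac{\log(1/\beta)}{\delta^2}\Big)^{1+\gamma}.\tag{1}$$
A union bound turns (1) into a guarantee for split selection. Lower bounds for estimation do not transfer in this way. Indeed, testing whether mutual information vanishes [9], or whether two distributions are equal or differ in entropy [10], can be polynomially cheaper than estimation. For whole trees, Xu, Ghosh and Tan [11] study the prediction risk of empirical risk minimizers, which is a different criterion from ours.

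Our proofs build on several earlier ideas. The digamma estimator, its exponential-integral bias and the use of an alternating correction come from Grassberger [12]. Bias reduction by polynomial approximation comes from [4, 6, 7], and Laguerre polynomials appear in a related extrapolation problem in [13]. Our moment-matching prior adapts the Chebyshev and change-of-measure arguments of Wu and Yang [7, 14]. Hard instances assembled from small contingency tables appear in [15]. Addressing functions and parities are standard devices in decision tree lower bounds.

## 3 Theoretical results

Set
$$S=sak,\qquad q=\min\{a,k\},\qquad t=s\log m+\log\frac1\beta,$$
and define
$$L_\tau=\log\Big(e+\frac S\tau\Big),\qquad \Phi(\tau,L)=\log\Big(1+\frac{S}{nL}\Big)+\log q\,\sqrt{\frac\tau n}.$$
The three theorems below are proved in Appendices A, B and C.

**Theorem 1.** *For all $n,s\ge1$, all $a,k,m\ge2$ and all $0<\beta\le1/10$,*
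$$R^*_\beta\asymp\min\left\{\log q,\ \ \log\Big(1+\frac{S}{n\log(e+S/t)}\Big)+\log q\,\sqrt{\frac tn}\right\}.\tag{2}$$

**Theorem 2.** *Let $\hat f^{\rm MLE}$ maximize the empirical mutual information at each node, with any tie-breaking. In the same range of parameters,*
$$R_\beta(\hat f^{\rm MLE})\asymp\min\left\{\log q,\ \ \log\Big(1+\frac Sn\Big)+\log q\,\sqrt{\frac tn}\right\}.\tag{3}$$

Thus, for $\delta$ below a universal constant, the sample sizes needed for regret $\delta$ are
$$n^*\asymp\frac{S}{\delta\log(e+S/t)}+\frac{t\log^2q}{\delta^2},\qquad n^{\rm MLE}\asymp\frac S\delta+\frac{t\log^2q}{\delta^2}.\tag{4}$$

To attain (2), we replace $N\log N$ in the usual score by
$$g_L(N)=N\psi(N+1)-\sum_{j=0}^{L-1}c_j\Big(1-(-2)^N\binom jN\Big),\qquad c_j=\int_0^1\frac{2(1-z)z^j}{(1+z)^2}\,dz,$$
where $\psi$ is the digamma function. Algorithm 1 with $\tau=t+3$ achieves the rate in Theorem 1.

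**Algorithm 1** Split_level(sample, $\tau$)

1. If $S<\tau$ or $n<S/L_\tau^2$, keep all samples and set $g(N)=N\log N$ and $\nu=n$.
2. Otherwise, set $g=g_{\lceil L_\tau/8\rceil}$ and $\nu=n/2$. Draw $N'\sim\mathrm{Poi}(\nu)$ and keep the first $\min\{N',n\}$ samples.
3. For each feature $i$, let $N_{uxy}$ count the retained samples with $(U,A_i,C)=(u,x,y)$. A dot denotes summation over an index.
4. At each node $u$, choose a feature maximizing $\sum_{x,y}g(N_{uxy})-\sum_xg(N_{ux\cdot})$.

The last result treats whole trees, where no partition is given in advance.

**Theorem 3.** *For $n,d\ge1$ and $a,k,m\ge2$, let*
$$\Phi_d=\min\left\{1,\ \ \frac{a^dk}{n\log(e+ak/\log m)}+\log q\,\sqrt{\frac{a^{d-1}\log m}{n}}\right\}.$$

*(i) We have $\min\{1,R^*_{\rm tree}\}\lesssim\Phi_d$.*

*(ii) Let $m_0=\min\{a^{d-1},a(2d)^6\}$. If $m\ge4m_0^2$, then $R^*_{\rm tree}\gtrsim\Phi_d$.*

*(iii) Grow a tree greedily from one sample, using Algorithm 1 at level $j$ with $\tau_j=2a^j\log m+\log(1100\cdot2^{j+1})$. With probability at least $0.99$, the sum of the regrets of its $d$ rounds, truncated at $1$, is $\lesssim\Phi_d$.*

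The rule in (i) searches over all trees. Part (iii) is the corresponding guarantee for the efficient greedy procedure, measured against the best splits of the nodes it creates.

## 4 Discussion

For $s=1$ and $m=2$, Theorems 1 and 2 recover [3, Theorem 1]. They also show that $n\gg ak/\log(ak)$ is necessary for any rule to be consistent for every $\delta>0$. They include binary splits and binary labels, which the assumptions of [3] exclude.

With many features, the logarithmic saving shrinks. Take $s=1$, $a=2$, $\log m\asymp k/\log k$, and small constant $\delta$ and $\beta$. By (4), the optimal sample size is of order $k/\log\log k$. The MLE needs order $k$, and (1) with a union bound gives more than that. The two-feature rate $k/\log k$ is unattainable.

The MLE is rate-optimal at every sample size exactly when $S\lesssim t\log^2q$. Sufficiency follows from $\log(1+x)\le\sqrt x$, and necessity follows by comparing (2) and (3) at $n=S$.

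Finally, a tree of depth $d$ has $a^dk$ leaf–label pairs, so entropy estimation alone suggests a saving of $\log(a^dk)$. Theorem 3 shows that the saving is $\log(e+ak/\log m)$, which does not grow with depth.

## 5 Conclusion

We determined the minimax regret of split selection, the regret of the MLE, and the minimax rate for learning a whole tree by information gain. The whole-tree result is sharp for bounded regret and fixed confidence when $m\ge4m_0^2$. We leave the sharp whole-tree rate for smaller feature pools open.

## A Proof of Theorem 1

### A.1 Upper bound

Write $\phi(\lambda)=\lambda\log\lambda$.

**Lemma 1.** *For $L\ge1$, we have $g_L(0)=0$ and $\sup_N|g_L(N)-\phi(N)|\le3^L$. If $N_x\sim\mathrm{Poi}(\lambda_x)$ for at most $S$ indices $x$, and $\sum_x\lambda_x=\nu$, then*
$$0\le\sum_x\big(\mathbb Eg_L(N_x)-\phi(\lambda_x)\big)\le8\nu\log\Big(1+\frac S{\nu L}\Big).$$

*Proof.* We have $c_j\ge0$ and $\sum_jc_j=1$. The inequality $(1+z)^2\ge4z$ gives $c_j\le1/(2j(j+1))$ for $j\ge1$. Clearly $g_L(0)=0$. The uniform bound follows from $\log N\le\psi(N+1)\le\log(N+1)$ and $2^N\binom jN\le3^j$.

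Let $N\sim\mathrm{Poi}(\lambda)$ and $E_p(\lambda)=\int_1^\infty e^{-v\lambda}v^{-p}dv$. The classical identities $\mathbb E\psi(N+1)=\log\lambda+E_1(\lambda)$ and $E_2(\lambda)=e^{-\lambda}-\lambda E_1(\lambda)$ give
$$\mathbb E[N\psi(N+1)]=\lambda\,\mathbb E\psi(N+2)=\phi(\lambda)+1-E_2(\lambda).$$

With $\mathcal L_j$ the Laguerre polynomial, put
$$\ell_j(\lambda)=e^{-\lambda}\mathcal L_j(2\lambda)=\mathbb E\Big[(-2)^N\binom jN\Big].$$
We use three standard facts [17, §5.1 and (7.21.3)], valid for $\lambda\ge0$ and $0\le z<1$:
$$|\ell_j|\le1,\qquad \ell_j'=-\ell_j-2\sum_{i<j}\ell_i,\qquad (1-z)\sum_jz^j\ell_j(\lambda)=e^{-\lambda(1+z)/(1-z)}.$$
Substituting $v=(1+z)/(1-z)$ in the integral for $E_2$ yields $E_2=\sum_jc_j\ell_j$. Hence
$$\mathbb Eg_L(N)-\phi(\lambda)=\sum_{j\ge L}c_j(1-\ell_j(\lambda)).$$
Since $\ell_j(0)=1$, we have $0\le1-\ell_j(\lambda)\le\min\{2,(2j+1)\lambda\}$. With $y=S/\nu$, the total bias is therefore at most
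$$\nu\sum_{j\ge L}\min\Big\{\frac y{j^2},\frac1j\Big\}\le\nu\sum_{j\ge L}\frac{2y}{j(j+y)}\le8\nu\int_L^\infty\frac{y\,dx}{x(x+y)}=8\nu\log\Big(1+\frac yL\Big).\qquad\square$$

For a fixed triple $(U,A,C)$, use the counts and parameters of Algorithm 1 to define
$$\hat I_\tau=\frac1\nu\Big[\sum g(N_{uxy})-\sum g(N_{ux\cdot})-\sum g(N_{u\cdot y})+\sum g(N_{u\cdot\cdot})\Big].\tag{5}$$

**Lemma 2.** *Let $I=I(C;A\mid U)$ and $1\le\tau\le n/6$. Each of the bounds*
$$|\hat I^{\rm MLE}-I|\lesssim\Phi(\tau,1),\qquad|\hat I_\tau-I|\lesssim\Phi(\tau,L_\tau)$$
*holds with probability at least $1-11e^{-\tau}$.*

*Proof.* Cells of probability zero can be ignored. Let
$$\iota_{uxy}=\log\frac{p_{uxy}\,p_{u\cdot\cdot}}{p_{ux\cdot}\,p_{u\cdot y}},\qquad \mathrm{Lin}=\frac1\nu\sum(N_{uxy}-\nu p_{uxy})\,\iota_{uxy}.$$

*The linear term.* We have $\mathbb Ee^{-\iota}\le1$ and $\mathbb Ee^{\iota}\le q$, so $\mathbb Ee^{|\iota|}\le q^2$. By Jensen's inequality, $X=\iota/(2\log q)$ satisfies $\mathbb Ee^{|X|}\le e$. Thus $\mathbb E[e^{\theta X}-1-\theta X]\le e\theta^2$ for $|\theta|\le1$.

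Under either multinomial or Poisson sampling, the log moment generating function of $\nu\,\mathrm{Lin}/(2\log q)$ is then at most $e\nu\theta^2$. Taking $\theta=\pm\sqrt{\tau/\nu}$ gives $|\mathrm{Lin}|\lesssim\log q\sqrt{\tau/n}$, except with probability $2e^{-\tau}$.

*The MLE.* Let $D_V$ be the relative entropy between the empirical and true laws of $V$. Then
$$\hat I^{\rm MLE}-I=\mathrm{Lin}+D_{UAC}-D_{UA}-D_{UC}+D_U,$$
and each divergence lies between $0$ and $D=D_{UAC}$.

For $n\le S$, the method of types gives
$$\mathbb P(D\ge x)\le\binom{n+S-1}{n}e^{-nx}\le\big(e(1+S/n)\big)^ne^{-nx}.$$
For $n>S$, we use $\mathbb Ee^{nD/2}\le2^{S-1}$ [16, Theorem I.3]. In both cases $D\lesssim\log(1+S/n)+\tau/n$, except with probability $e^{-\tau}$. This proves the first bound.

*The estimator (5).* If $S<\tau$, then $L_\tau\asymp1$. If $n<S/L_\tau^2$, then
$$\log(1+S/n)\le2\log\big(1+S/(nL_\tau)\big).\tag{6}$$
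So the first bound covers step 1 of the algorithm.

In step 2, $\mathbb P(N'>n)\le e^{-n/6}\le e^{-\tau}$. At that cost we may treat the counts as independent Poisson variables. Put $L=\lceil L_\tau/8\rceil$, and for a count $N$ of mean $\lambda$ write
$$g_L(N)=\phi(\lambda)+(1+\log\lambda)(N-\lambda)+W,$$
$$W=\Big[N\log\frac N\lambda-N+\lambda\Big]+g_L(N)-\phi(N).$$
In (5), the terms $\phi(\lambda)$ contribute $I$, and the linear terms contribute $\mathrm{Lin}$. By Lemma 1, the means of the variables $W$ contribute $O(\log(1+S/(nL_\tau)))$.

The bracket is nonnegative, and by the Poisson Chernoff bounds it exceeds $x$ with probability at most $2e^{-x}$. So $W$ has sub-exponential norm $O(3^L)$. Within each of the four sums in (5), these variables are independent. By Bernstein's inequality [18, Theorem 2.8.1], except with probability $8e^{-\tau}$, their centered contribution is at most a constant times
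$$\frac{3^L(\sqrt{S\tau}+\tau)}n\lesssim\frac Sn\Big(\frac\tau S\Big)^{1/3}\lesssim\frac S{nL_\tau^2}\le\min\Big\{1,\frac S{nL_\tau}\Big\}\lesssim\log\Big(1+\frac S{nL_\tau}\Big).\qquad\square$$

Regret never exceeds $\log q$, so we may assume $\tau=t+3\le n/6$. Apply Lemma 2 to $A=A_{f(U)}$ for each of the $m^s$ maps $f$. The total failure probability is at most $11m^se^{-\tau}\le\beta$. Algorithm 1 maximizes (5) over $f$, so its regret is at most twice the largest estimation error. The same holds for the MLE. This proves the upper bounds in (2) and (3).

### A.2 Lower bound

We hide a preferred feature $J(u)$ at each node, with $J$ uniform on $[m]^s$. Say that $f$ *fails* if it differs from $J$ at $s/4$ or more nodes.

**Lemma 3.** *Suppose the data have law $Q_J$ given $J$. Suppose a law $Q_0$, equivalent to every $Q_J$, satisfies*
$$\mathbb E_{Q_0}\Big(\frac{dQ_J}{dQ_0}\Big)^2\le e^{t/100},\qquad\mathbb E_{Q_J}\Big(\frac{dQ_0}{dQ_J}\Big)^2\le e^{t/100}$$
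*for all $J$. Then every rule fails with probability at least $2\beta$.*

*Proof.* Let $p$ be the success probability, and let $p_0$ be its value when the data are drawn from $Q_0$ independently of $J$. Then $p_0=\mathbb P(X>3s/4)$ for $X\sim\mathrm{Bin}(s,1/m)$. Thus $p_0\le1/2$. Since $2-1/m\le m^{2/3}$, Markov's inequality for $m^X$ also gives $p_0\le m^{-s/12}$.

By Cauchy–Schwarz,
$$p^2\le p_0e^{t/100},\qquad(1-p_0)^2\le(1-p)e^{t/100}.$$
If $t\le2s\log m$, the first inequality gives $p\le p_0^{0.38}<0.8\le1-2\beta$. Otherwise $t\le2\log(1/\beta)$, and the second gives $1-p\ge\beta^{1/50}/4\ge2\beta$. $\square$

**Lemma 4.** *For each integer $L\ge2$, there are a finitely supported random variable $\Lambda\in(0,L/12]$, a sign $\sigma=\sigma(\Lambda)\in\{\pm1\}$ and a number $\Delta\ge1/(108L)$ such that*
$$\mathbb E\Lambda\le9\Delta,\qquad\mathbb E[\sigma\Lambda]=\Delta,\qquad\mathbb E[\sigma\Lambda^j]=0\quad(2\le j\le L).$$

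*Proof.* Map the $L+1$ extremal points of the Chebyshev polynomial $T_L$ affinely to $\lambda_0<\dots<\lambda_L$, with endpoints $1/(12L)$ and $L/12$. Let $\omega_i$ be the value at $0$ of the $i$th Lagrange basis polynomial. Then $\sum\omega_i=1$ and $\sum\omega_i\lambda_i^j=0$ for $1\le j\le L$. The signs of the $\omega_i$ alternate, so interpolating the Chebyshev polynomial gives
$$\sum|\omega_i|=T_L\Big(\frac{L^2+1}{L^2-1}\Big)\le\Big(\frac{L+1}{L-1}\Big)^L\le9.$$
Take $\Delta^{-1}=\sum|\omega_i|/\lambda_i$, $\mathbb P(\Lambda=\lambda_i)=\Delta|\omega_i|/\lambda_i$ and $\sigma(\lambda_i)=\operatorname{sign}\omega_i$. $\square$

We build the hard distributions in a form that can later be placed inside a tree. Let $\epsilon\in(0,1/2]$ be a universal constant, chosen in Appendix C. Any fixed value suffices for Theorem 1. Name two of the labels $0$ and $1$, and fix $\chi\in\{0,1\}$.

Call a distribution at one node *masked* if $A_i=(B,Z_i)$, with $B$ common to all features and $Z_i\in\mathbb Z_r$, and it is a mixture of two modes:

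- In the *idle* mode, $C=\chi$, $B=0$, and the $Z_i$ are independent and uniform.
- In the *hard* mode, which has probability $\eta\le\epsilon$, each $Z_i$ is marginally uniform.

**Proposition 1.** *There are a prior on $P$ and a number $\delta\gtrsim\min\{\log q,\Phi(t,L_t)\}$ such that every rule has regret at least $\delta$ with probability greater than $\beta$.*

*For $s=1$, the prior can be supported on masked distributions with a common $r$, with one of the following holding throughout its support:*

*(I) $B\equiv0$.*

*(II) For a fixed $\bar\eta$, we have $\eta\le\bar\eta$ and $\max_iI(C;A_i)\ge\bar\eta/1000$.*

*If $a=2$, then (I) holds. The alternative and the values $r,\bar\eta,\delta$ do not depend on $\chi$.*

*Proof.* We construct two priors and use the one with the larger gap.

**First prior.** Let $U$ be uniform, and take $r=q$, $B\equiv0$ and $\eta=\epsilon$. In the hard mode, $C$ is uniform on $\mathbb Z_q$. Independently for each $i$, set $Z_i=C$ with probability
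$$\theta_i=\tfrac12+\gamma\mathbf 1\{i=J(U)\},\qquad\gamma=\min\big\{1/4,\sqrt{t/(600n)}\big\},$$
and otherwise draw $Z_i$ uniformly. Let $Q_0$ correspond to $\gamma=0$. By data processing from the Bernoulli coins, both moments in Lemma 3 are at most $(1+6\gamma^2)^n\le e^{t/100}$.

Let $F(\theta)$ be the gain of a feature with parameter $\theta$. The channel from $C$ is affine in $\theta$, so $F$ is convex, and $F(0)=0$. At $\theta=1/2$, the event $\{Z_i=C\}$ has probability $p=\epsilon/2+(1-\epsilon/2)/q$. Under the product of the marginals it has probability $1/q$. Thus
$$F(1/2)\ge\mathrm{kl}(p\|1/q)\ge\max\Big\{\frac{\epsilon^2}8,\ \frac\epsilon2\log q-\log2\Big\}\gtrsim\log q.$$
By convexity, $F(1/2+\gamma)-F(1/2)\ge2\gamma F(1/2)$. Failure therefore implies
$$\mathrm{Reg}\gtrsim\log q\cdot\min\{1,\sqrt{t/n}\}.\tag{7}$$

**Second prior.** Fix $2\le r\le q$. Write $C=(C',Y)$ with $Y\in\mathbb Z_r$, and identify labels $0,1$ with $(0,0),(0,1)$. Let $B$ and $C'$ take $\lfloor a/r\rfloor$ and $\lfloor k/r\rfloor$ values. A *block* is a value of $(U,B,C')$.

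At each node, the block $B=C'=0$ is idle, and the other $b=\lfloor a/r\rfloor\lfloor k/r\rfloor-1$ blocks are hard. Assume for now that $n\ge8t$ and $sb\ge Kt$, for a large constant $K$. Apply Lemma 4 with $L=\lceil\log_2(100sb/t)\rceil$.

Give each idle block the weight $W_0=2n/s+10b\Delta/\epsilon$. Independently for each hard block $x$, at node $u$, draw the following parameters:

- A weight $\Lambda_x$ distributed as $\Lambda$.
- Bits $\pi_{x,i}$, conditionally independent given $\Lambda_x$, with means $\frac12+\frac14\sigma(\Lambda_x)\mathbf 1\{i=J(u)\}$.
- Independent uniform shifts $\xi_{x,i}\in\mathbb Z_r$.

Let $W$ be the total weight. A sample chooses its block with probability proportional to weight. In a hard block $x$, $Y$ is uniform. If $\pi_{x,i}=1$, then $Z_i=Y+\xi_{x,i}$. Otherwise $Z_i$ is independently uniform.

*The gap.* Each $Z_i$ is uniform in every block, so $H(A_i\mid U=u)$ does not depend on $i$. In a hard block, $H(Z_i\mid Y)=(1-\pi_{x,i})\log r$. Hence
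$$G(J)-G(f)=\frac{\log r}W\sum_{u:f(u)\ne J(u)}\ \sum_{x\text{ hard at }u}\Lambda_x\big(\pi_{x,J(u)}-\pi_{x,f(u)}\big).\tag{8}$$
For fixed $J$ and $f$, the summands are independent, have mean $\Delta/4$, and are at most $L/12$ in absolute value. If $f$ fails, there are at least $sb/4$ of them.

Let $\mathcal E$ be the event that $\sum_x\Lambda_x\le10sb\Delta$ and that the double sum in (8) is at least $sb\Delta/32$ for every failing $f$. By Hoeffding's inequality, for large $K$,
$$\mathbb P(\mathcal E^c)\le(m^s+1)e^{-csb/L^4}\le2m^se^{-2t}\le\beta/10.$$
On $\mathcal E$ we have $W\le2sW_0$, so every failing $f$ satisfies
$$\mathrm{Reg}(f)\ge\frac{b\Delta\log r}{64W_0}\gtrsim\log r\cdot\min\Big\{1,\frac{sb}{nL}\Big\}.\tag{9}$$

*The likelihood ratio.* Draw $\mathrm{Poi}(W)$ samples. Given $J$, the data in different blocks are then independent, even after averaging over the parameters. Let $Q_0$ be the experiment in which every bit $\pi_{x,i}$ is fair.

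Consider a hard block containing $N$ samples. Let $V_1$ be the uniform law on constant vectors in $\mathbb Z_r^N$, and let $V_0$ be the uniform law on all of $\mathbb Z_r^N$. Under $Q_0$, each feature's vector of differences $Z_i-Y$ has law $(V_1+V_0)/2$, whatever the weight. Under $Q_J$, only the law of the vector $\zeta$ of feature $J(u)$ changes. The likelihood ratio of the block is therefore
$$1+\tfrac12\,\mathbb E[\sigma\mid N]\,\frac{V_1(\zeta)-V_0(\zeta)}{V_1(\zeta)+V_0(\zeta)}\in[\tfrac12,\tfrac32].$$
It equals $1$ for $N\le1$, since then $V_1=V_0$. So both chi-squared divergences of the block are at most
$$\sum_{N\ge2}\frac{|\mathbb E[\sigma e^{-\Lambda}\Lambda^N]|}{N!}\le\sum_{j\ge2}\frac{2^j|\mathbb E[\sigma\Lambda^j]|}{j!}\le\sum_{j>L}\frac{(L/6)^j}{j!}\le2^{-L}.$$
Multiplying over blocks bounds both moments in Lemma 3 by $\exp(sb2^{-L})\le e^{t/100}$.

Apply a given $n$-sample rule to the first $n$ samples. Since $W\ge2n$, fewer are available with probability at most $e^{-n/4}\le\beta/10$. Thus, with exactly $n$ samples, the rule fails and $\mathcal E$ holds with probability at least $2\beta-\beta/5>\beta$. We take the prior conditioned on $\mathcal E$, which can only increase this probability.

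For $s=1$, put $\bar\eta=10b\Delta/W_0\le\epsilon$. Then $\eta\le\bar\eta$, and (9) gives $\max_iI(C;A_i)\ge\bar\eta\log2/640$. So (II) holds. If $a=2$, then $B\equiv0$ as well.

**Choice of $r$.** If $n<8Kt$, then (7) is already of order $\log q$. If $S<32Kt$, then $\log(1+S/n)\le\sqrt{S/n}\lesssim\sqrt{t/n}$, and (7) again suffices.

Otherwise, put
$$y=\frac S{nL_t},\qquad r=\max\big\{2,\min\{q,\lfloor\sqrt y\rfloor\}\big\}.$$
Either $r=2$, or $r^2\le y$ and hence $S/r^2\ge n$. In both cases $S/r^2\ge8Kt$. It follows that $ak/r^2\ge8$ and
$$sb\ge s\Big(\frac{ak}{4r^2}-1\Big)\ge\frac S{8r^2}\ge Kt.$$
So the second prior applies, and $L\lesssim L_t$. The gap (9) is at least a constant times
$$\log r\cdot\min\{1,y/r^2\}\gtrsim\min\{\log q,\log(1+y)\}.$$
Together with (7), this proves the proposition and Theorem 1. $\square$

## B Proof of Theorem 2

The upper bound was proved in Appendix A.1. Let $K$ be a large constant. If $S<Kt$, $n<Kt$ or $S/n>L_t^2$, then (2) and (3) have the same order, using (6) in the last case. Theorem 1 then gives the lower bound.

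Assume that none of these holds, and put $n'=n/s$. Both $ak$ and $n'$ are now at least $K\log2$. In view of (7), it suffices to force regret of order $\min\{\log q,\log(1+ak/n')\}$.

Let $U$ be uniform, with the same distribution at every node. Let $A_1$ and $C$ be independent and uniform on $a'$ and $k'$ values, where $a',k'\ge2$ are powers of two chosen below. Features $3,\dots,m$ are copies of $A_1$. Only $A_2$ will have positive gain.

By Chebyshev's inequality, a node receives $N\in[n'/2,2n']$ samples with probability at least $0.9$. We show that, for each such $N$, the empirical gains satisfy $\hat I_1>\hat I_2$ with probability at least $0.8$. The expected fraction of wrongly split nodes is then at least $0.72$. So with probability greater than $0.4$, at least half the nodes are split wrongly, and the regret is at least $I(C;A_2)/2$.

Put $x=\min\{q,ak/n'\}$, and let $x_0$ be a large constant.

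**Case 1: $x\ge x_0$.** Since $ak$ is large and $L_t\le\log(e+ak/\log2)$, we have $n'\ge ak/L_t^2\ge L_t^2\ge x$. Take the largest powers of two $a'\le\min\{a,n'\}$ and $k'\le\min\{k,n'\}$. Then $a'k'/n'\ge x/4$.

The empirical joint entropy is at most $\log N$, so
$$\hat I_1\ge\log(a'k'/N)-D_{A_1}-D_C.$$
Bounding relative entropy by chi-squared divergence gives $\mathbb E[D_{A_1}+D_C]\le(a'+k')/N\le4$. Hence $\hat I_1\ge\log(x/8)-40$ with probability at least $0.9$.

Let $A_2=C\bmod r$, where $r$ is the largest power of two at most $\sqrt x$. Then $\hat I_2\le\log r<\log(x/8)-40$, while $I(C;A_2)=\log r\gtrsim\log x$.

**Case 2: $x<x_0$.** A gain of order $\min\{1,ak/n'\}$ now suffices. Choose $a'\le a$ and $k'\le k$ with
$$\min\{ak/4,n'/2\}\le a'k'\le n'.$$
Divide the table of $(A_1,C)$ into $b=a'k'/4$ blocks of size $2\times2$. Let $N_j$ be the count in block $j$, and let $\hat I^{(j)}$ be the empirical mutual information within it. A product measure conditioned on a block is again a product measure. The chain rule for relative entropy therefore gives
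$$N\hat I_1\ge\sum_jN_j\hat I^{(j)}.$$

There is $c>0$ such that $\mathbb P(N_j\hat I^{(j)}\ge c\mid N_j)\ge c$ whenever $N_j\ge2$. Indeed, the statistic is positive with positive probability for each fixed $N_j\ge2$, and twice the statistic converges in law to a chi-squared variable with one degree of freedom.

Since $N\ge2b$, each event $\{N_j\ge2\}$ has probability at least $1/2$. These events are negatively correlated, and the blocks are independent given their counts. Since $b$ is large, two applications of Chebyshev's inequality give $N\hat I_1\ge c^2b/8$ with probability at least $0.9$.

Let $A_2=(C\bmod2)E$, where $E$ is an independent Bernoulli variable with mean $\gamma=\zeta b/n'$, and $\zeta$ is a small constant. Then
$$I(C;A_2)\ge\frac\gamma2\log2\gtrsim\min\{1,ak/n'\}.$$

Let $N_y$ be the count of class $y$, and let $\hat\theta_y$ be the frequency of $A_2=1$ in that class. The variational formula for mutual information gives $N\hat I_2\le\sum_yN_y\,\mathrm{kl}(\hat\theta_y\|\gamma)$. For odd $y$, Jensen's inequality gives
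$$\mathbb E[\hat\theta_y\log(\hat\theta_y/\gamma)\mid N_y]\le\gamma\log\big(1+1/(N_y\gamma)\big).$$
For even $y$, this term is zero. The other term of $\mathrm{kl}$ is always at most $2\gamma$.

The function $z\log(1+1/z)$ is concave and increasing. Since $N\gamma\le2\zeta b$ and $k'\le2b$, we obtain
$$\mathbb E[N\hat I_2]\le2N\gamma+N\gamma\log\Big(1+\frac{k'}{N\gamma}\Big)\le2\zeta b\big(2+\log(1+1/\zeta)\big).$$
For small $\zeta$, Markov's inequality gives $N\hat I_2<c^2b/8$ with probability at least $0.9$. This completes the proof. $\square$

## C Proof of Theorem 3

### C.1 Upper bounds

We have $\tau_j\asymp a^j\log m$. If $\tau_{d-1}>n/6$, then $\Phi_d\asymp1$ and there is nothing to prove.

Otherwise, for each level $j=0,\dots,d-1$, there are at most $m^{2a^j}$ choices of the features at levels $0,\dots,j$. Apply Lemma 2 to each choice, with $s=a^j$, $\tau=\tau_j$, and $U$ the node reached at level $j$. With probability at least $0.99$, the gain of every level $j$ of every tree is estimated with error at most a constant times
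$$\frac{a^{j+1}k}{n\log(e+ak/\log m)}+\log q\sqrt{\frac{a^j\log m}n}.$$
These bounds grow geometrically in $j$, so their sum has the order of the last one. This proves (iii).

By the chain rule, $I(C;T)$ is the sum of the gains of the levels of $T$. Maximizing the sum of their estimates therefore proves (i).

### C.2 Lower bound

For $d=1$, use Theorem 1. For $d\ge2$, we place $s=a^{d-1}$ independent one-node problems behind an address of $d-1$ digits. A tree may skip digits in order to query several features of the same problem. The main step is to show that this does not help.

**Coloring the addresses.** There is a coloring of $\mathbb Z_a^{d-1}$ with at most $m_0$ colors and the following property. On any subcube with $w\ge1$ free digits, each color has proportion at most
$$\alpha(w)=\min\{1/a,\ Kw^{-7/2}\}.$$
Giving every address its own color works with $a^{d-1}$ colors.

For the other bound on the number of colors, choose $h$ with $d\le2^h\le2d$. For distinct nonzero $x_1,\dots,x_{d-1}\in\mathbb F_{2^h}$, put $v_l=(x_l,x_l^3,\dots,x_l^{11})$. By the BCH bound [19], any twelve or fewer of these vectors are linearly independent over $\mathbb F_2$. Color $u$ by
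$$\Big(\sum_lu_l\bmod a,\ \ \sum_l(u_l\bmod2)\,v_l\Big).$$
This uses at most $a(2d)^6$ colors, and the first coordinate is uniform on the subcube.

Sums of at most six of the vectors are distinct. So the rank $\varrho$ of any $w$ of them satisfies $2^\varrho\ge\sum_{j\le6}\binom wj\gtrsim w^6$. Each digit has a given parity with probability at most $2/3$. The second coordinate therefore takes a given value with probability at most $(2/3)^\varrho\lesssim w^{-7/2}$, as required.

Since $\alpha(w)\lesssim a^{-1/7}w^{-3}$, we have
$$\Gamma:=\sum_{i\ge1}\max_{w\ge i}w\,\alpha(w)\lesssim a^{-1/7}.\tag{10}$$

**The distribution.** The first $d-1$ features are the digits of a uniform address $U$. Call all other features *candidates*. Assign $M=\lfloor m/m_0\rfloor-1\ge\sqrt m$ candidates to each color. This is possible because $m_0\ge d-1$. A candidate is *active* if it is assigned to the color of $U$. Unassigned candidates are never active.

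Let $\chi(u)$ be the parity of the residue $\sum_lu_l\bmod a$. Independently for each $u$, draw a masked distribution $P_u$ from Proposition 1. Use one node, $M$ features, $n'=\lceil20n/s\rceil$ samples, $\beta=1/10$ and $\chi=\chi(u)$.

If $a$ is below a large constant $a_0$, use the proposition with feature alphabet size $2$. This loses only a constant factor. Thus either (I) holds, or (II) holds and $a\ge a_0$. Since $\log M\asymp\log m$, the gap in the proposition satisfies $\delta\gtrsim\Phi_d$.

Given $U=u$, draw the label and the active candidates from $P_u$. Independently, let each inactive candidate equal $(0,Z)$ with a fresh uniform $Z\in\mathbb Z_r$.

**From a tree to one-node rules.** Fix the distributions $P_u$ and a tree $T$. We may assume that every path queries $d$ distinct features, because removing repeated queries and extending paths can only increase $I(C;T)$.

Let $G_u(i)$ be the gain of feature $i$ under $P_u$. Put $G_u^*=\max_iG_u(i)$ and $G_u(\varnothing)=0$. Given $U=u$, let $F_u\in[M]\cup\{\varnothing\}$ be the first active candidate queried by $T$, with $F_u=\varnothing$ if there is none. It depends only on $T$, $u$ and the inactive candidates. It can therefore be simulated without knowing $P_u$.

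**Lemma 5.** *If $\epsilon$ is small enough and $a_0$ is large enough, the regret of $T$ is at least $\bar R/2$, where*
$$\bar R=\frac1s\sum_u\mathbb E\big[G_u^*-G_u(F_u)\big].$$

*Proof.* The tree that reads all digits and then the best active candidate has gain $I(C;U)+s^{-1}\sum_uG_u^*$. For the given tree,
$$I(C;T)=I(C;U)+I(C;T\mid U)-I(C;U\mid T).$$

To bound $I(C;T\mid U)$, condition also on the inactive candidates. This can only increase it, because they are independent of $C$ given $U$. Now apply the chain rule to the successive active queries. The first contributes $s^{-1}\sum_u\mathbb EG_u(F_u)$.

At a later active query, $B$ is already known. The contribution of that query is at most the expected relative entropy to uniform of its $Z$-coordinate, given the past, the label and the mode. This is zero in the idle mode and at most $\log a$ in the hard mode. Let $X$ be the number of active queries after the first. We obtain
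$$\text{regret of }T\ \ge\ \bar R+I(C;U\mid T)-\log a\cdot\mathbb E[X\mathbf 1_{\rm hard}].\tag{11}$$

Let $Q$ be the law under which $U$ is uniform and all candidates are generated as if inactive. Under $Q$, conditional on reaching a node, the unread digits are uniform.

Say that a node has *type* $(i,w)$ if it makes the $i$th candidate query on its path and $w$ digits are unread. There are $w-i+1$ queries after it, so $w\ge i-1$. If $w\ge1$, its candidate is active with conditional $Q$-probability at most $\alpha(w)$. For fixed $i$, the events of reaching different such nodes are disjoint.

*Alternative (I).* Reclassify part of the idle mass as hard, so that $\eta=\epsilon$ at every address. Each $Z_i$ remains uniform in the hard mode. Hence, in either mode, the address and the path have law $Q$ up to arrival at the second active query.

Let $\rho$ be the $Q$-probability of querying at least two candidates. This event has probability $\rho$ in each mode. If the second active query has type $(i,w)$, then $i\ge2$ and $X\le w-i+2\le w$. Therefore
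$$\mathbb E[X\mathbf 1_{\rm hard}]\le\epsilon\rho\sum_{i\ge2}\max_{w\ge i-1}w\,\alpha(w)=\epsilon\rho\Gamma.\tag{12}$$

A leaf reached through at least two candidates has an unread digit. Conditional on that leaf and the idle mode, $C=\chi(U)$ is Bernoulli with mean $\lfloor a/2\rfloor/a\in[1/3,1/2]$.

Suppose the hard mode has conditional probability at most $1/27$ at the leaf. Then the conditional covariance of $\mathbf 1\{C=1\}$ and $\chi(U)$ is at least $2/9-3/27=1/9$. By Pinsker's inequality, $I(C;U)\ge8/81$ at that leaf.

By Markov's inequality, the remaining leaves with at least two candidates have total probability at most $27\epsilon\rho$. Hence
$$I(C;U\mid T)\ge\tfrac8{81}(1-27\epsilon)\rho.\tag{13}$$
By (10), $\Gamma\log a$ is bounded by a universal constant. For a small universal $\epsilon$, (11)–(13) show that the regret is at least $\bar R$.

*Alternative (II), with $a\ge a_0$.* Let $\rho$ now be the probability that a candidate is queried before all digits have been read. Given the address and the mode, the path has its $Q$-law up to arrival at the first active query.

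If that query has type $(i,w)$, then $X\le w-i+1$. This vanishes unless $w\ge i$. Thus
$$\mathbb E[X\mathbf 1_{\rm hard}]\le\bar\eta\rho\Gamma.$$
The probability of querying a candidate early and also querying some active candidate is at most
$$\rho\Big(\max_{w\ge1}\alpha(w)+\sum_{i\ge2}\max_{w\ge i-1}\alpha(w)\Big)\le2\rho\Gamma.$$
So $\mathbb P(F_U=\varnothing)\ge\rho(1-2\Gamma)$, and (II) gives $\bar R\ge\rho(1-2\Gamma)\bar\eta/1000$. By (10), for large $a_0$ the subtracted term in (11) is at most $\bar R/2$. $\square$

**Conclusion.** Let $\hat T$ be the output of any learner. With probability at least $0.95$, at most $n'$ samples have address $u$. This count, the samples at other addresses and all inactive coordinates are independent of $P_u$.

Conditional on such a count, $F_u$ is thus a randomized rule using at most $n'$ samples from $P_u$. Here we replace $\varnothing$ by feature $1$, which cannot increase the one-node regret. Proposition 1 gives
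$$\mathbb P\big(G_u^*-G_u(F_u)\ge\delta\big)\ge0.095.$$

Let $V\in[0,1]$ be the average over $u$ of the conditional probability of this event, given $\hat T$ and all the $P_u$. Then $\mathbb EV\ge0.095$, so $\mathbb P(V\ge0.05)\ge0.045>1/100$. On that event, Lemma 5 shows that the regret of $\hat T$ is at least $\delta V/2\ge\delta/40$. Hence $R^*_{\rm tree}\ge\delta/40\gtrsim\Phi_d$, which proves (ii). $\square$
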